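# A short proof of the quadratic bound for insertion neighborhood search in the parallel row ordering problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Local search; Facility layout; Parallel row ordering problem

## Abstract

In the parallel row ordering problem (PROP), $n$ facilities with prescribed rows must be ordered along two lines so that a weighted sum of their pairwise distances is smallest. Palubeckis (2025) proved that listing the objective values of all insertion neighbors of a solution takes $\Theta(n^2)$ time, with arithmetic operations and comparisons at unit cost. We give a short, self-contained proof of this theorem. With one row held fixed, the objective is a constant plus one term for each facility of the other row, and an adjacent swap changes only two terms. Along a sequence of swaps that carries one facility through its row, these terms are needed at monotone lists of coordinates, so prefix sums and merging evaluate them in linear time. The same proof gives an $O(n^2)$ bound for any number of prescribed rows.

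## 1. Introduction

Machines in a plant are often installed on the two sides of an aisle, and the cost of moving material between them depends on their order [1]. When the side of each machine is decided beforehand, choosing the two orders is the parallel row ordering problem (PROP) of Amaral [2].

An instance consists of a set $U$ of $n$ facilities, partitioned into nonempty rows $U_1,U_2$ of sizes $n_1,n_2$, together with real lengths $L_u>0$ and real weights $w_{uv}=w_{vu}$. A solution is a pair $p=(p_1,p_2)$, where $p_r$ is a permutation of $U_r$. Each row starts at coordinate $0$ and has no gaps. Thus the center $x_u=x_u(p)$ of facility $u$ equals $L_u/2$ plus the total length of the facilities preceding $u$ in its row. The function to be minimized is

$$F(p)=\sum_{\{u,v\}\subseteq U} w_{uv}\,|x_u-x_v|, \tag{1}$$

where the sum is over unordered pairs of distinct facilities.

An *insertion move* takes one facility to another position in its row and preserves the relative order of the others. The solutions obtained from $p$ by one such move form the *insertion neighborhood* $N(p)$. As in [3], to *explore* $N(p)$ is to list the objective values of all its members, and arithmetic operations, comparisons and array accesses have unit cost.

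### 1.1. Related work

Exact methods for the PROP include the mixed-integer models of Amaral [2] and Fischer et al. [4]. Large instances are handled by heuristics built on local search, such as those of Cravo and Amaral [5] and Palubeckis [3]. Applying (1) separately to every insertion neighbor takes $\Theta(n^4)$ time. For a single row, Kothari and Ghosh [6] accelerated this computation, and Palubeckis [7] achieved $O(n^2)$. For several rows, Herrán et al. [8] gave a procedure that runs in $O(n^3)$ time (see [3, Section 4.5]).

The closest work is that of Palubeckis [3, Theorem 1], who established the bound $\Theta(n^2)$ for the PROP. We know of no other proof. His argument splits the gain of an adjacent swap into two parts. The within-row part is given by recurrences taken from [7]. For the between-row part, the opposite row is divided into three sets for each swapped facility and each direction, which leads to two formulas of six terms each. These use sums over windows, tabulated for each facility against the sorted list of facility lengths. Further routines build the tables and repair them after a move.

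The tools we use are all known. Performing an insertion as a chain of adjacent swaps is the starting point of [3] and is standard for the linear ordering problem; see Schiavinotto and Stützle [9]. Our coefficients $b_u$ are, up to sign, the cut differences that [3] takes from [7]. Sums of weights and of weighted coordinates also occur in [3]. Their prefix form is a standard device for location problems on a line; see, for example, Hassin and Tamir [10].

### 1.2. Contributions of this paper

The two-row theorem is due to Palubeckis. Our contribution is a shorter route to it, together with an extension.

- We decompose the objective itself, with one term per facility of the row being changed. The gain of a swap is then two new terms minus two old ones. This one identity replaces both the single-row recurrences and the six-term formulas.
- We observe that these terms are needed only along monotone lists of coordinates, which can be located in the opposite row by merging. Window sums and the sorted list of lengths are therefore unnecessary. Two tables of ordinary prefix sums suffice.
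- The argument gives an $O(n^2)$ bound for the $k$-row version of the problem, with a constant independent of $k$. An extension to $k$ rows was proposed as future work in [3].

Section 2 contains the whole proof and relies on no outside result. Section 3 treats $k$ rows, and Section 4 concludes.

## 2. Insertion-based local search

We let the order of row $r$ vary and keep all other facilities in place. Call these other facilities $v_1,\dots,v_m$, numbered so that their centers satisfy $y_1\le\dots\le y_m$. For $u\in U_r$ and real $t$, put

$$g_u(t)=\sum_{h=1}^{m} w_{uv_h}\,|t-y_h|,\qquad b_u=\sum_{v\in U_r:\;x_v<x_u} w_{uv}\;-\sum_{v\in U_r:\;x_v>x_u} w_{uv}. \tag{2}$$

The number $b_u$ depends on the order of row $r$, but the function $g_u$ does not.

**Proposition 1.** *There is a constant $C$ such that, for every order of row $r$,*

$$F=C+\sum_{u\in U_r}\bigl(b_ux_u+g_u(x_u)\bigr). \tag{3}$$

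**Proof.** Let $C$ be the contribution to (1) of the pairs with no member in $U_r$. The pairs with exactly one member in $U_r$ contribute $\sum_{u\in U_r} g_u(x_u)$. A pair inside $U_r$, with $v$ to the left of $u$, contributes $w_{uv}x_u-w_{uv}x_v$. In the sum over all such pairs, the coefficient of $x_u$ is $b_u$. □

Suppose that $s\in U_r$ is swapped with the facility $u$ immediately to its right ($\sigma=1$) or immediately to its left ($\sigma=-1$). Only $s$ and $u$ move, and only the pair $\{s,u\}$ changes its relative order. The new values are therefore

$$x'_s=x_s+\sigma L_u,\qquad x'_u=x_u-\sigma L_s,\qquad b'_s=b_s+2\sigma w_{su},\qquad b'_u=b_u-2\sigma w_{su}, \tag{4}$$

and every other $x_v$ and $b_v$ is unchanged. By (3), the objective changes by

$$\delta=b'_sx'_s-b_sx_s+b'_ux'_u-b_ux_u+g_s(x'_s)-g_s(x_s)+g_u(x'_u)-g_u(x_u). \tag{5}$$

Apart from its four values of $g$, this expression takes constant time to compute. We obtain the values of $g$ in batches.

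**Proposition 2.** *After $O(n_rn)$ preprocessing, the following can be done in $O(n)$ time: given $q\le n$ facilities $u_1,\dots,u_q\in U_r$, not necessarily distinct, and a monotone list of reals $t_1,\dots,t_q$, compute all the values $g_{u_1}(t_1),\dots,g_{u_q}(t_q)$.*

**Proof.** For $u\in U_r$ and $0\le j\le m$, tabulate the prefix sums

$$A_{uj}=\sum_{h=1}^{j} w_{uv_h},\qquad B_{uj}=\sum_{h=1}^{j} w_{uv_h}y_h. \tag{6}$$

Each entry follows from the preceding one in constant time, so this costs $O(n_rn)$. If exactly $j$ of the numbers $y_1,\dots,y_m$ are at most $t$, then

$$g_u(t)=\sum_{h\le j}w_{uv_h}(t-y_h)+\sum_{h>j}w_{uv_h}(y_h-t)=(2A_{uj}-A_{um})\,t-(2B_{uj}-B_{um}). \tag{7}$$

The index $j$ depends on $t$ but not on $u$. Hence one merge of $y_1,\dots,y_m$ with the list $t_1,\dots,t_q$, reversed if necessary, finds the indices for all the $t_i$ in $O(m+q)$ time. Equation (7) then gives each value in constant time. □

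For $s\in U_r$ and $\sigma\in\{-1,1\}$, let $u_1,\dots,u_q$ be the facilities of row $r$ that lie on side $\sigma$ of $s$ in $p$, nearest first. The *sweep* $(s,\sigma)$ starts from $p$ and swaps $s$ with $u_1,\dots,u_q$ in turn. After $i$ swaps, $s$ has been inserted $i$ positions away in direction $\sigma$. The solutions produced by the $2n$ sweeps are thus exactly the members of $N(p)$. Algorithm 1 evaluates them.

**Algorithm 1** Listing the objective values of the insertion neighbors of $p$.

```
1: Compute and sort all centers, and compute F(p) by (1)
2: for each row r do
3:    Extract y_1, ..., y_m; compute b, A and B by (2) and (6)
4:    for each s in U_r and each σ in {−1, 1} do
5:       Run the sweep (s, σ) on a fresh copy of x and b, using (4),
            and record the old and new values at each swap
6:       For each of the four g-terms of (5), compute its values
            at all swaps of the sweep in one batch (Proposition 2)
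7:       Compute the changes δ_1, ..., δ_q by (5)
8:       Output the running sums F(p) + δ_1 + ... + δ_i, i = 1, ..., q
9:    end for
10: end for
```

**Theorem 1** (Palubeckis [3]). *For every instance of the PROP and every solution $p$, the objective values of all members of $N(p)$ can be listed in $O(n^2)$ time, and any algorithm that lists them needs $\Omega(n^2)$ time.*

**Proof.** We first check that Proposition 2 applies in Line 6. The $i$th swap of the sweep $(s,\sigma)$ moves $s$ from $a_{i-1}$ to $a_i$, where

$$a_i=x_s(p)+\sigma(L_{u_1}+\dots+L_{u_i}).$$

It moves $u_i$, which the earlier swaps have not touched, from $x_{u_i}(p)$ to $x_{u_i}(p)-\sigma L_s$. So the arguments of the four $g$-terms in (5) run through the lists

$$(a_i),\qquad (a_{i-1}),\qquad \bigl(x_{u_i}(p)-\sigma L_s\bigr),\qquad \bigl(x_{u_i}(p)\bigr),\qquad i=1,\dots,q.$$

All four lists increase if $\sigma=1$ and decrease if $\sigma=-1$, as required. By (5), Line 8 outputs the objective values of the solutions produced by the sweep. The algorithm is therefore correct.

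Line 1 costs $O(n^2)$. For row $r$, Line 3 costs $O(n_rn)$, and each of the $2n_r$ executions of Lines 5–8 costs $O(n)$. Since $\sum_r n_r=n$, the total is $O(n^2)$.

For the lower bound, moving a facility from position $i$ to a position $l>i$ changes precisely the entries $i,\dots,l$ of its row's permutation. These moves therefore give distinct solutions, and the number of values to be listed is at least

$$\binom{n_1}{2}+\binom{n_2}{2}\ge \frac{n(n-2)}{4}. \qquad\square$$

Recording the triple $(s,\sigma,i)$ with the smallest output gives a best move, which can be carried out in $O(n)$ time. Algorithm 1 needs only the instance and $p$, so nothing has to be updated between calls. A complete iteration of best-improvement local search thus also takes $O(n^2)$ time.

## 3. Extension to $k$ rows

In the $k$-PROP [2], the set $U$ is partitioned into $k$ prescribed nonempty rows $U_1,\dots,U_k$. The centers, the objective (1) and the insertion moves are defined as before. In particular, a move keeps each facility in its own row.

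**Corollary 1.** *The insertion neighborhood of a solution of the $k$-PROP can be explored in $O(n^2)$ time, with a constant independent of $k$. For every fixed $k$, this order of growth is optimal.*

**Proof.** Section 2 never assumes that $v_1,\dots,v_m$ lie in a single row, and it allows their centers to coincide. Algorithm 1 and its analysis therefore apply unchanged, with total time $O(n^2+\sum_r n_rn)=O(n^2)$. As in Theorem 1, the neighborhood has at least $\sum_r\binom{n_r}{2}$ members. This number is at least $n(n-k)/(2k)$, because $\sum_r n_r^2\ge n^2/k$. □

## 4. Conclusions and future work

The quadratic bound for insertion neighborhood search follows from two facts: an adjacent swap changes two terms of (3), and a sweep needs those terms only along monotone lists of coordinates. Neither fact depends on the number of rows. Our results concern operation counts. We have not compared running times experimentally, and the selective updates of [3] may save time in practice when a move displaces few facilities.

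Palubeckis [3] also conjectured a quadratic bound for the interchange neighborhood, which the present argument does not settle. In a sweep of $s$, every facility that is passed shifts by the same distance $L_s$, wherever $s$ stops. Interchanging $s$ and $u$ shifts the facilities between them by $|L_u-L_s|$, which varies with $u$. Consecutive candidate solutions can then differ in many terms of (3), so a further idea seems to be needed.
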